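\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\linf}{\ell_\infty(\mathfrak{F})}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The moderate deviation window of importance sampling]{The moderate deviation window of importance sampling over Donsker classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Standard Monte Carlo satisfies the moderate deviation principle over every bounded Donsker class and on every scale. This paper determines the scales on which importance sampling does the same. They form a window, with both edges given explicitly by the tail of the likelihood ratio. The upper edge is caused by a single large weight and disappears under truncation. The lower edge is caused by mass that the sample misses, and no estimator based on sampled function values removes it. The window closes at half-exponential tails, that is, tails $1/h(t)$ with $h(h(t))=e^t$. For heavier tails, which include every Gaussian mean shift, there is one Donsker class for which the principle fails on all scales.
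\end{abstract}

\maketitle

\section{Introduction}
In importance sampling, integrals with respect to a distribution $\mu$ are estimated from $n$ draws from another distribution $\nu$, weighted by $w=d\mu/d\nu$. One sample is often used for a whole class $\F$ of integrands, for instance when a risk measure is computed for many portfolios. The error is then a weighted empirical process indexed by $\F$. Its moderate deviations describe errors of size $\lambda_n/\sqrt n$, where the scale $\lambda_n$ tends to infinity more slowly than $\sqrt n$.

Without weights, a bounded Donsker class satisfies the moderate deviation principle on every scale \cite{Wu}. Nyquist \cite{Nyq} carried this over to bounded weights. For unbounded weights with all exponential moments, Theorem 3.1 of \cite{Nyq} asserts the principle for every bounded $\nu$-Donsker class and every sufficiently regular scale. This suggests a question. Given the weight function, on which scales does the principle hold for all Donsker classes, and when is there such a scale at all?

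One expects a condition that prevents $\lambda_n$ from being too large. It turns out that $\lambda_n$ must not be too small either. The first main result, Theorem \ref{thm:window}, gives both conditions in necessary and sufficient form. It covers classes that are Donsker under the sampling distribution and classes that are Donsker under the target. In particular, the assertion of \cite[Theorem 3.1]{Nyq} is true if $\lambda_n$ is at least of order $\log n$, and false on all other scales. The lower edge comes from an exact formula for the largest asymptotic error over all Donsker classes (Theorem \ref{thm:size}), and it applies to any estimator that sees an integrand only at the sample points.

As the tail of $w$ gets heavier the two edges move towards each other. The second main result, Theorems \ref{thm:exist} and \ref{thm:half}, describes how they meet. The lower edge involves the inverse of the tail function, whereas the upper edge involves its logarithm. They therefore meet at a compositional square root of the exponential function. For $\mu$-Donsker classes, let $h(h(t))=e^t$. If $\nu(w>t)$ is lighter than $1/h(\alpha t)$ for every $\alpha$, one scale serves all classes. If it equals $1/h(\alpha t)$, each class has a scale but no scale serves them all. If it is heavier for every $\alpha$, some class has no scale.

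For a fixed class, necessary and sufficient conditions for moderate deviations are known from Ledoux \cite{Led}, Wu \cite{Wu} and Arcones \cite{Arc}; see \cite{EL} for real variables. The upper edge found here is their tail condition, and the method of truncation and concentration in Lemma \ref{lem:trunc} goes back to \cite{Led,Wu}. These criteria take convergence in probability of the rescaled process as a hypothesis, and the lower edge says when this hypothesis survives reweighting. Alexander \cite{Alex} showed that no moment condition on a dependent multiplier preserves the central limit theorem in Banach spaces. Han and Wellner \cite[Proposition 1]{HW} gave quantitative examples with polynomial moments. Theorem \ref{thm:size} gives the exact loss for each multiplier $w$ over bounded Donsker classes. Its extremal classes are built on the square root summability condition of \cite{DD}, and decomposing a class along a partition is the method of \cite{vdV}. For a single integral, the role of the law of $w$ under $\mu$ is known from \cite{CD} and \cite{BS}. Large deviations of weighted empirical measures are studied in \cite{HN}, and their Wasserstein error in \cite{CG}. We know of no earlier description of the window or of its closing.

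Section \ref{sec:prel} fixes notation and states the results that are quoted. Section \ref{sec:window} identifies the window and gives an application to Expected Shortfall. Section \ref{sec:exist} decides when it is nonempty. The lemmas used in these two sections are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Let $\mu\ll\nu$ be probability measures on a measurable space $(E,\mathcal E)$ and let $w=d\mu/d\nu$. We write $\eta(f)=\int f\,d\eta$. Throughout, $\nu(w^2)<\infty$ and $\nu$ is nonatomic, so that $\mu$ is nonatomic too. The absence of atoms is used only to construct counterexamples. The two tails of the weight are
\[
T_\nu(t)=\nu(w>t),\qquad T_\mu(t)=\mu(w>t)=tT_\nu(t)+\int_t^\infty T_\nu(x)\,dx .
\]
Since $t^2T_\nu(t)\le tT_\mu(t)\le\nu(w^2I\{w>t\})$, these quantities tend to zero as $t\to\infty$.

A \emph{scale} is a positive sequence $\lambda=\{\lambda_n\}$ such that $\lambda_n$ and $b_n=\sqrt n/\lambda_n$ are both nondecreasing and tend to infinity. Put $a_n=\lambda_n\sqrt n=b_n\lambda_n^2=n/b_n$. For $m\le n$,
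\begin{equation}\label{eq:scale}
1\le\lambda_n/\lambda_m\le\sqrt{n/m},\qquad \sqrt{n/m}\le a_n/a_m\le n/m .
\end{equation}
In particular $a_{m+1}\le 2a_m$. In examples, scales are specified for large $n$ only.

\subsection{Empirical processes}
A \emph{class} is a nonempty countable set $\F$ of measurable functions from $E$ to $[0,1]$. The space of bounded functions on $\F$ is $\linf$, with supremum norm $\|\cdot\|_\F$. To treat both distributions at once, put
\[
P_1=\nu,\qquad P_2=\mu,\qquad \D_r=\{\text{classes that are $P_r$-Donsker}\},
\]
where $r\in\{1,2\}$ is fixed from now on. Let $X_1,X_2,\dots$ be independent with law $\nu$, and define
\[
\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n^w(f)=\nu_n(wf),\qquad D_n(\F)=\sqrt n\,\E\|\nu_n^w-\mu\|_\F .
\]
For a probability measure $P$ and a countable set $\HH$ of functions, let
\[
R_n^P(\HH)=\frac1{\sqrt n}\,\E\sup_{f\in\HH}\Big|\sum_{i=1}^n\varepsilon_if(Y_i)\Big| ,
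\]
where the $Y_i$ have law $P$, the $\varepsilon_i$ are symmetric signs, and all are independent. Write $g\HH=\{gf\colon f\in\HH\}$. The following standard facts will be used.

\begin{itemize}
\item[(E1)] Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.4]{LT}. We have $\sqrt n\,\E\|\nu_n-\nu\|_\HH\le2R_n^\nu(\HH)$, and $R_n^P(g\HH)\le cR_n^P(\HH)$ if $|g|\le c$.
\item[(E2)] A $P$-Donsker class $\F$ is totally bounded in $L_2(P)$, and
\[
\lim_{\delta\to0}\limsup_{n\to\infty} R_n^P(\F_\delta)=0,
\]
where $\F_\delta=\{f-g\colon f,g\in\F,\ P((f-g)^2)\le\delta^2\}$; see \cite[Theorem 14.6]{LT}.
\item[(E3)] Talagrand's inequality \cite{Tal,Bou}. If $|f|\le U$ and $\nu(f^2)\le\sigma^2$ for all $f\in\HH$, then $W=n\|\nu_n-\nu\|_\HH$ satisfies, with a universal constant $c_0$,
\[
\Prob\big(W>c_0(\E W+\sigma\sqrt{nx}+Ux)\big)\le e^{-x},\qquad x>0 .
\]
\end{itemize}

\subsection{Large deviations}
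Let $L_2^0(\nu)=\{g\in L_2(\nu)\colon\nu(g)=0\}$. The rate function of \cite{Nyq} is
\begin{equation}\label{eq:rate}
I^w_\F(G)=\inf\big\{\tfrac12\nu(g^2)\colon g\in L_2^0(\nu),\ \nu(gwf)=G(f)\ \ \forall f\in\F\big\}.
\end{equation}
Maps $V_n$ into $\linf$ satisfy the \emph{moderate deviation principle} (MDP) \emph{on the scale $\lambda$} if $I_\F^w$ has compact level sets and, for closed $F$ and open $O$,
\begin{align*}
\limsup_{n\to\infty}\lambda_n^{-2}\log\Prob^*(V_n\in F)&\le-\inf_FI^w_\F,\\
\liminf_{n\to\infty}\lambda_n^{-2}\log\Prob_*(V_n\in O)&\ge-\inf_OI^w_\F .
\end{align*}
Here $\Prob^*$ and $\Prob_*$ are outer and inner probability. We say that the class $\F$ satisfies the MDP on the scale $\lambda$ if
\[
Z_n=b_n(\nu_n^w-\mu)
\]
does. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
I_\F^w(G)\ge\|G\|_\F^2/(2\nu(w^2)).
\end{equation}
Hence the MDP implies that $\|V_n\|_\F\to0$ in probability.

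\section{Moderate deviations over Donsker classes}\label{sec:window}
Two quantities describe the window. For a positive sequence $v=\{v_n\}$ tending to infinity, let
\[
\ell_r(v)=\lim_{C\to\infty}\limsup_{n\to\infty}\frac{\sqrt n}{v_n}\,T_\mu(Cv_n^r)\in[0,\infty].
\]
The outer limit exists by monotonicity. Further, let
\[
u_n=\min\Big\{\sqrt n,\ \inf\big\{s\ge1\colon nT_\nu(s\sqrt n)>e^{-s^2}\big\}\Big\}.
\]
Roughly, $u_n$ is the first level at which one large weight is more likely than a Gaussian fluctuation. Since $nT_\nu(\sqrt n)\to0$, we have $u_n\to\infty$.

\begin{theorem}\label{thm:window}
Every class in $\D_r$ satisfies the MDP on the scale $\lambda$ if and only if
\[
\ell_r(\lambda)=0\qquad\text{and}\qquad\lambda_n=o(u_n).
\]
\end{theorem}

The two conditions are of a different nature. To see this, choose numbers $M_n$ with
\begin{equation}\label{eq:Mn}
M_n\to\infty,\qquad M_n=o(b_n),\qquad b_nT_\mu(M_n)\to0 .
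\end{equation}
This is possible because $b_nT_\mu(\epsilon b_n)\to0$ for each $\epsilon>0$. Consider the estimator with truncated weights, as in \cite{Ion}, and its rescaled error,
\[
w_n=\min\{w,M_n\},\qquad \bar Z_n(f)=b_n\big(\nu_n(w_nf)-\mu(f)\big).
\]

\begin{theorem}\label{thm:any}
For a scale $\lambda$ the following are equivalent.
\begin{itemize}
\item[(i)] $\ell_r(\lambda)=0$.
\item[(ii)] For every $\F\in\D_r$, the sequence $\bar Z_n$ satisfies the MDP in $\linf$.
\item[(iii)] For every $\F\in\D_r$ there are measurable functions $\Psi_n$ such that
\[
\hat\mu_n(f)=\Psi_n\big(X_1,\dots,X_n,f(X_1),\dots,f(X_n)\big)
\]
satisfies $b_n\|\hat\mu_n-\mu\|_\F\to0$ in probability.
\end{itemize}
\end{theorem}

The functions in (iii) may depend on $\mu$, $\nu$ and $\F$. Thus self-normalization, smoothing of the weights and median-of-means estimators are all subject to the lower edge. Both theorems rest on the following evaluation of the worst-case error.

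\begin{theorem}\label{thm:size}
Let $v$ be a positive sequence tending to infinity. Then
\begin{equation}\label{eq:size}
\max_{\F\in\D_r}\limsup_{n\to\infty}\frac{D_n(\F)}{v_n}=\ell_r(v).
\end{equation}
If $\ell_r(v)>0$, there are a class $\F\in\D_r\cap\D_1$ of indicator functions, containing $0$ and $1$, and integers $n_k\uparrow\infty$ such that, for every $\ell<\ell_r(v)$,
\begin{equation}\label{eq:miss}
\Prob\Big(\exists f\in\F\colon f(X_1)=\dots=f(X_{n_k})=0,\ \ \frac{\ell\,v_{n_k}}{\sqrt{n_k}}\le\mu(f)\le4^{-k}\Big)\to1 .
\end{equation}
\end{theorem}

The proofs are organized as follows. Where $w$ is of order $M$, weighting multiplies the fluctuations of a $\nu$-Donsker class by $M$. For a $\mu$-Donsker class it acts like dividing the sample size by $M$, which multiplies them by $\sqrt M$. The Donsker property improves both factors to $o(M^{1/r})$, and this is Lemma \ref{lem:bounded}. The region $\{w>M\}$ contributes essentially at most its $\mu$-mass. Conversely, a part of this region can be cut into cells that are too many for the sample to visit, but few enough for their unions to form a Donsker class. Lemma \ref{lem:upper} identifies the upper edge, and Lemma \ref{lem:trunc} passes from the expected error to the MDP.

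\begin{lemma}\label{lem:bounded}
For $\F\in\D_r$, the quantity $\kappa(M)=\sup_nR_n^\nu(wI\{w\le M\}\F)$ is finite, and $\kappa(M)=o(M^{1/r})$ as $M\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:upper}
A scale satisfies $\lambda_n=o(u_n)$ if and only if
\begin{equation}\label{eq:tail}
\lambda_n^{-2}\log\big(nT_\nu(a_n)\big)\to-\infty .
\end{equation}
This holds whenever some class containing the function $1$ satisfies the MDP on the scale $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $\F\in\D_r$ and let $\lambda$ be a scale with $D_n(\F)=o(\lambda_n)$. Then $\bar Z_n$ satisfies the MDP. If also $\lambda_n=o(u_n)$, then so does $Z_n$.
\end{lemma}

These lemmas are proved in Section \ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $\F\in\D_r$ and $A=\{w>M\}$. Since $0\le f\le1$,
\[
\sup_{f\in\F}|\nu_n^w(fI_A)-\mu(fI_A)|\le\max\{\nu_n^w(A),\mu(A)\}\le\mu(A)+|\nu_n^w(A)-\mu(A)| .
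\]
The last term has expectation at most $(\nu(w^2)/n)^{1/2}$. Using (E1) on the complement of $A$, we obtain
\begin{equation}\label{eq:en}
D_n(\F)\le e_n(\F):=\inf_{M>0}\big\{\nu(w^2)^{1/2}+2\kappa(M)+\sqrt n\,T_\mu(M)\big\}.
\end{equation}
Take $M=Cv_n^r$. Then $\kappa(M)=o(v_n)$ by Lemma \ref{lem:bounded}. Letting first $n$ and then $C$ tend to infinity gives
\begin{equation}\label{eq:enbound}
\limsup_{n\to\infty}e_n(\F)/v_n\le\ell_r(v).
\end{equation}
This is the upper bound in \eqref{eq:size}. The lower bound follows from \eqref{eq:miss}, which we now prove.

Choose positive numbers $s_k<\ell_r(v)$ increasing to $\ell_r(v)$, and put $C_k=k4^k(1+s_k^2)$. By the definition of $\ell_r(v)$ there are $n_k\uparrow\infty$ with $v_{n_k}\ge1$ and
\[
m_k:=\frac{s_kv_{n_k}}{\sqrt{n_k}}<T_\mu(C_kv_{n_k}^r)\le4^{-k}.
\]
As $\mu$ has no atoms, there is a set $B_k\subset\{w>C_kv_{n_k}^r\}$ with $\mu(B_k)=m_k$. Then $0<\nu(B_k)\le m_k/(C_kv_{n_k}^r)$, and in both cases $r=1$ and $r=2$,
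\[
n_k\,\nu(B_k)P_r(B_k)\le\frac{n_km_k^2}{C_kv_{n_k}^2}=\frac{s_k^2}{C_k}\le\frac{4^{-k}}k .
\]
Split $B_k$ into $N_k=\lceil kn_k\nu(B_k)\rceil$ cells $B_{k,j}$ of equal $\mu$-measure. Since $\nu\le\mu$ on $B_k$, we get $N_kP(B_k)\le2\cdot4^{-k}$ for both $P=P_r$ and $P=\nu$. Let $\F_k$ consist of the indicators of all unions of these cells, the empty union included, and let $\F=\{1\}\cup\bigcup_k\F_k$.

Let $\xi_n$ be the ordinary empirical process of a sample from $P\in\{P_r,\nu\}$. For every $n$,
\[
\E\|\xi_n\|_{\F_k}\le\sum_j\E|\xi_n(B_{k,j})|\le\sum_j\sqrt{P(B_{k,j})}\le\sqrt{N_kP(B_k)}\le2^{1-k}.
\]
Thus $\E\|\xi_n\|_{\bigcup_{k>K}\F_k}\le2^{1-K}$ for all $n$, and only finitely many functions of $\F$ lie outside this union. The finite partition criterion for asymptotic tightness \cite[Theorems 1.5.4 and 1.5.6]{VW} shows that $\F$ is $P$-Donsker.

The expected number of points among $X_1,\dots,X_{n_k}$ that fall in $B_k$ is at most $N_k/k$. By Markov's inequality, with probability at least $1-k^{-1/2}$ they visit at most $N_k/\sqrt k$ cells. The union of the unvisited cells then has $\mu$-measure between $(1-k^{-1/2})m_k$ and $m_k$. This proves \eqref{eq:miss}.
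\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:window} and \ref{thm:any}]
We start with Theorem \ref{thm:any}. Under (i), Theorem \ref{thm:size} gives $D_n(\F)=o(\lambda_n)$ for all $\F\in\D_r$, and Lemma \ref{lem:trunc} gives (ii). By \eqref{eq:CS}, (ii) implies (iii). Suppose that $\ell_r(\lambda)>0$ and take the class of Theorem \ref{thm:size} with $v=\lambda$. If $f$ vanishes on the sample, then $\hat\mu_n(f)=\hat\mu_n(0)$, and hence $\|\hat\mu_n-\mu\|_\F\ge\mu(f)/2$. By \eqref{eq:miss}, (iii) fails.

In Theorem \ref{thm:window}, sufficiency follows from Theorem \ref{thm:size} and Lemma \ref{lem:trunc}. Conversely, the MDP for all classes implies (iii) with $\hat\mu_n=\nu_n^w$, so $\ell_r(\lambda)=0$. The MDP for the class $\{1\}$ gives $\lambda_n=o(u_n)$ by Lemma \ref{lem:upper}.
\end{proof}

\begin{remark}\label{rem:weibull}
Suppose that $-\log T_\nu(t)$ is of exact order $t^\beta$, with $\beta>0$. The same is then true of $-\log T_\mu(t)$. By Theorem \ref{thm:window} and \eqref{eq:tail}, the window consists of the scales with
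\[
\liminf_{n\to\infty}\frac{\lambda_n}{(\log n)^{1/(r\beta)}}>0\qquad\text{and, if $\beta<1$,}\qquad\lambda_n=o\big(n^{\beta/(4-2\beta)}\big).
\]
\end{remark}

The next result gives the range of validity of \cite[Theorem 3.1]{Nyq}.

\begin{corollary}\label{cor:exp}
Let $\lambda$ be a scale.
\begin{itemize}
\item[(a)] If $\liminf\lambda_n/\log n>0$ and $\nu(e^{\alpha w})<\infty$ for some $\alpha>0$, then every class in $\D_1\cup\D_2$ satisfies the MDP on this scale.
\item[(b)] If $\liminf\lambda_n/\log n=0$, there are a probability density $w$ with $\nu(e^{\alpha w})<\infty$ for all $\alpha>0$ and a $\nu$-Donsker class that does not satisfy the MDP on this scale.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $T_\nu(t)\le T_\mu(t)\le e^{-\alpha t/2}$ for large $t$. If $C$ is large, then $\sqrt n\,T_\mu(C\lambda_n^r)\le1$ eventually, so $\ell_r(\lambda)=0$. Condition \eqref{eq:tail} holds because $a_n/\lambda_n^2\to\infty$ and $a_n/\log n\to\infty$.

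For (b), take $n_k$ with $\lambda_{n_k}\le k^{-2}\log n_k$ and put $t_k=k^{-1}\log n_k$. Let $n_k$ grow so fast that $\sum_kn_k^{-1/4}<\infty$ and $\sum_k(1+t_k)n_k^{-1/2}<1$. Set $w=t_k$ on disjoint sets of $\nu$-measure $n_k^{-1/2}$, and let $w$ be constant elsewhere, with $\nu(w)=1$. All exponential moments are finite since $\sum_kn_k^{\alpha/k-1/2}<\infty$. For $k>C$ we have $b_{n_k}T_\mu(C\lambda_{n_k})\ge t_k/\lambda_{n_k}\ge k$. Hence $\ell_1(\lambda)=\infty$.
\end{proof}

\begin{remark}
The scale $\lambda_n=\sqrt{\log n}$ meets the regularity condition (2.1) of \cite{Nyq} and falls under (b). The step that fails in the proof of \cite[Theorem 3.1]{Nyq} is the claim that $w\F$ inherits the Donsker property. This is true for bounded $w$. For any unbounded $w$ and a sufficiently slowly growing $v$ we have $\ell_1(v)=\infty$, so Theorem \ref{thm:size} provides a counterexample. The tail and quantile estimators in \cite{Nyq} are not affected by this issue. They involve indicators of half-lines, for which $w\F$ is a Vapnik--Chervonenkis subgraph class with a square integrable envelope.
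\end{remark}

The same formula governs the computation of Expected Shortfall for a family of losses. For $p\in(0,1)$ and a finite measure $\eta$, put
\[
\gamma_p(\eta,f)=\inf_{0\le t\le1}\big\{t+p^{-1}\eta\big((f-t)^+\big)\big\}.
\]
By \cite{RU}, $\gamma_p(\mu,f)$ is the Expected Shortfall of the loss $f$ at tail level $p$. Its importance sampling estimator is $\gamma_p(\nu_n^w,f)$.

\begin{corollary}
For every positive sequence $v$ tending to infinity,
\[
\max_{\F\in\D_r}\limsup_{n\to\infty}\frac{\sqrt n}{v_n}\,\E\sup_{f\in\F}\big|\gamma_p(\nu_n^w,f)-\gamma_p(\mu,f)\big|=\frac{\ell_r(v)}p .
\]
\end{corollary}

\begin{proof}
The class $\F'=\{(f-t)^+\colon f\in\F,\ t\in[0,1]\cap\mathbb Q\}$ belongs to $\D_r$, because Lipschitz transformations of bounded Donsker classes are Donsker \cite[Theorem 2.10.6]{VW}. The supremum above is at most $p^{-1}\|\nu_n^w-\mu\|_{\F'}$, so \eqref{eq:size} gives the upper bound. For an indicator $f$ we have $\gamma_p(\eta,f)=\min\{1,\eta(f)/p\}$, so \eqref{eq:miss} gives the lower bound.
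\end{proof}

\section{Existence of moderate deviation scales}\label{sec:exist}
We now ask whether the window is nonempty and, if it is empty, whether each class at least has a scale of its own. Both questions are decided by the nonincreasing function
\[
\theta_r(c)=\limsup_{n\to\infty}\frac{\sqrt n}{u_n}\,T_\mu(cu_n^r),\qquad c>0 .
\]
Its limit as $c\to\infty$ is $\ell_r(u)$, where $u=\{u_n\}$.

\begin{theorem}\label{thm:exist}
\leavevmode
\begin{itemize}
\item[(a)] There is a scale on which all classes in $\D_r$ satisfy the MDP if and only if $\theta_r(c)=0$ for every $c>0$.
\item[(b)] Each class in $\D_r$ satisfies the MDP on some scale if and only if $\theta_r(c)\to0$ as $c\to\infty$. Otherwise there is a class of indicator functions in $\D_r\cap\D_1$ that satisfies it on no scale.
\end{itemize}
\end{theorem}

To translate this into tail conditions, fix an increasing, continuously differentiable function $h\colon[1,\infty)\to[1,\infty)$ with
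\begin{equation}\label{eq:h}
h(h(t))=\exp(t^{2/r}).
\end{equation}
For $r=2$ this is a half-exponential function, of which Kneser \cite{Kne} constructed a real analytic example. Any solution of \eqref{eq:h} will do. With the convention $h^{-1}(\infty)=\infty$, let
\[
\underline\alpha=\liminf_{t\to\infty}\frac{h^{-1}(1/T_\nu(t))}t,\qquad
\overline\alpha=\limsup_{t\to\infty}\frac{h^{-1}(1/T_\nu(t))}t .
\]
If $T_\nu(t)=1/h(\alpha t)$ for large $t$, both numbers equal $\alpha$.

\begin{theorem}\label{thm:half}
\leavevmode
\begin{itemize}
\item[(a)] If $\underline\alpha=\infty$, there is a scale on which all classes in $\D_r$ satisfy the MDP.
\item[(b)] If $\underline\alpha>0$, each class in $\D_r$ satisfies the MDP on some scale.
\item[(c)] If $\overline\alpha<\infty$, there is no scale on which all classes in $\D_r$ satisfy the MDP.
\item[(d)] If $\overline\alpha=0$, some class in $\D_r\cap\D_1$ satisfies the MDP on no scale.
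\end{itemize}
\end{theorem}

When $\underline\alpha=\overline\alpha$ this is a complete trichotomy, according as the common value is infinite, positive and finite, or zero. The proofs use two elementary lemmas, which are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:sandwich}
Suppose that $e_n\ge1$ is nondecreasing, $e_n/\sqrt n$ is nonincreasing and $e_n=o(u_n)$. Then there is a scale with $e_n=o(\lambda_n)$ and $\lambda_n=o(u_n)$.
\end{lemma}

\begin{lemma}\label{lem:h}
Functions $h$ as in \eqref{eq:h} exist. Each of them satisfies $h(y)>y$ and, for all $c>1$ and $A>0$,
\begin{equation}\label{eq:rapid}
h(cy)\ge y^Ah(y)\qquad\text{for all large }y .
\end{equation}
Moreover, $\exp((\log y)^A)\le h(y)\le\exp(y^{1/A})$ for all large $y$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(a) Suppose that $\lambda$ serves all classes. By Theorem \ref{thm:window}, $\lambda_n=o(u_n)$, and there is a $C$ with $\sqrt n\,T_\mu(C\lambda_n^r)\le\lambda_n$ for large $n$. For any $c>0$ we eventually have $cu_n^r\ge C\lambda_n^r$. Therefore $\theta_r(c)\le\lim\lambda_n/u_n=0$.

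Conversely, suppose that $\theta_r$ vanishes identically, and let
\[
e_n=\min\{t\ge1\colon\sqrt n\,T_\mu(t^r)\le t\}.
\]
The minimum exists by right continuity, and $e_n$ is nondecreasing. Also
\[
e_n/\sqrt n=\min\{s\ge n^{-1/2}\colon T_\mu((s\sqrt n)^r)\le s\}
\]
is nonincreasing. For each $\epsilon>0$, the identity $\theta_r(\epsilon^r)=0$ gives $e_n\le\epsilon u_n$ for large $n$. Take the scale of Lemma \ref{lem:sandwich}. For large $n$,
\[
b_nT_\mu(\lambda_n^r)\le b_nT_\mu(e_n^r)\le e_n/\lambda_n ,
\]
which tends to zero. Thus $\ell_r(\lambda)=0$ and Theorem \ref{thm:window} applies.

(b) Suppose that $\ell_r(u)=0$ and let $\F\in\D_r$. The sequence $e_n(\F)$ in \eqref{eq:en} is at least $1$ and nondecreasing, and $e_n(\F)/\sqrt n$ is nonincreasing. By \eqref{eq:enbound} it is $o(u_n)$. Lemma \ref{lem:sandwich} gives a scale with $D_n(\F)=o(\lambda_n)$ and $\lambda_n=o(u_n)$, and Lemma \ref{lem:trunc} gives the MDP.

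If $\ell_r(u)>0$, take the class of Theorem \ref{thm:size} with $v=u$, and fix $0<\ell<\ell_r(u)$. Suppose that the class satisfies the MDP on a scale $\lambda$. It contains $1$, so $\lambda_n=o(u_n)$ by Lemma \ref{lem:upper}. By \eqref{eq:miss}, with probability tending to one,
\[
\|Z_{n_k}\|_\F\ge\ell\,u_{n_k}/\lambda_{n_k}\to\infty .
\]
This contradicts $\|Z_n\|_\F\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
For large $n$, define $\tau=\tau_n\to\infty$ by $h(\tau^r)=\sqrt n$. Then $\tau<\sqrt n$. Equation \eqref{eq:h} can be written as $h(h(s^r))=e^{s^2}$. All inequalities below are for large $t$ and $n$.

Let $0<\alpha<\underline\alpha$, so that $T_\nu(t)\le1/h(\alpha t)$. By \eqref{eq:rapid},
\[
t^2T_\nu(t)\le\frac1{h(\alpha t/2)},\qquad\text{and hence}\qquad T_\mu(t)\le\frac2{t\,h(\alpha t/2)}\le\frac1{h(\alpha t/2)} .
\]
Again by \eqref{eq:rapid}, $\alpha\sqrt n/2=(\alpha/2)h(\tau^r)\ge h((\tau/2)^r)$. For all $s\ge1$ it follows that
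\[
nT_\nu(s\sqrt n)\le nT_\nu(\sqrt n)\le1/h(\alpha\sqrt n/2)\le e^{-\tau^2/4}.
\]
Thus $u_n\ge\tau/2$, and
\[
\frac{\sqrt n}{u_n}\,T_\mu(cu_n^r)\le\frac{2h(\tau^r)}{\tau\,h(\alpha c\tau^r/8)} .
\]
Consequently $\theta_r(c)=0$ for $c\ge8/\alpha$. With Theorem \ref{thm:exist}, this proves (a) and (b).

Now let $\overline\alpha<\alpha<\infty$, so that $T_\mu(t)\ge T_\nu(t)\ge1/h(\alpha t)$. By \eqref{eq:rapid}, we have $2\alpha\tau\sqrt n=2\alpha\tau h(\tau^r)\le h((3\tau/2)^r)$. Therefore
\[
nT_\nu(2\tau\sqrt n)\ge e^{-9\tau^2/4}>e^{-(2\tau)^2}.
\]
Thus $u_n\le2\tau$, and
\[
\frac{\sqrt n}{u_n}\,T_\mu(cu_n^r)\ge\frac{h(\tau^r)}{2\tau\,h(4\alpha c\tau^r)} .
\]
By \eqref{eq:rapid}, $\theta_r(c)=\infty$ for $c<1/(4\alpha)$. This proves (c) and (d).
\end{proof}

\begin{remark}
By Markov's inequality and \eqref{eq:rapid}, case (a) applies if $\nu(h(1+\alpha w))<\infty$ for every $\alpha>0$, and case (b) applies if this holds for some $\alpha>0$. Moments of all polynomial orders are not enough. Let $\mu=N(0,1)$ and $\nu=N(m,1)$ with $m\ne0$. Then $w$ is lognormal, and $\overline\alpha=0$ by the last statement of Lemma \ref{lem:h}. Every finite class satisfies the MDP when $\lambda_n=o(\log n)$, by \eqref{eq:tail} and Lemma \ref{lem:trunc}. Yet, however small the shift $m$ is, case (d) with $r=2$ gives a class of sets that is Donsker under both $\mu$ and $\nu$ and satisfies the MDP on no scale.
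\end{remark}

\section{Proof of auxiliary results}\label{sec:aux}
Lemma \ref{lem:bounded} is proved by a dyadic decomposition of the weight and a comparison of Poisson samples. Lemmas \ref{lem:upper} and \ref{lem:trunc} adapt classical arguments \cite{Led,Wu,EL}. Their proofs are included because we need the truncated estimator and assume only monotonicity of the scale.

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Put $P=P_r$ and $\rho(A)=\sup_nR_n^P(I_A\F)$. If $\F$ has a $\delta$-net in $L_2(P)$ consisting of $N$ of its elements, then (E1) gives
\[
R_n^P(I_A\F)\le N\sqrt{P(A)}+R_n^P(\F_\delta).
\]
Also $R_n^P(I_A\F)\le\sqrt n\,P(A)$. Use the first bound together with (E2) for large $n$, and the second for the remaining $n$. It follows that $\rho$ is bounded and that $\rho(A)\to0$ as $P(A)\to0$.

For $j\in\mathbb Z$ let $A_j=\{2^{j-1}<w\le2^j\}$. We claim that
\begin{equation}\label{eq:shell}
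R_n^\nu(wI_{A_j}\F)\le6\cdot2^{j/r}\rho(A_j).
\end{equation}
For $r=1$ this follows from (E1). Let $r=2$. For a finite measure $\eta$, define
\[
Q(\eta)=\E\sup_{f\in\F}\Big|\sum_i\varepsilon_if(Y_i)\Big| ,
\]
where the $Y_i$ are the points of a Poisson process with intensity $\eta$. Adding independent centered terms does not decrease an expected norm. By superposition, $Q$ is therefore nondecreasing in $\eta$. For the same reason, $\sqrt k\,R_k^\nu(I_A\F)$ is nondecreasing in $k$. Conditioning on the total number of points gives
\[
Q(s\mu|_A)\le\sqrt s\,\rho(A),\qquad Q(4n\nu|_A)\ge\tfrac12\sqrt n\,R_n^\nu(I_A\F).
\]
The first bound uses Jensen's inequality. The second uses that a Poisson variable with mean $4n$ is less than $n$ with probability at most $4/9$, by Chebyshev's inequality. On $A_j$ we have $4n\nu\le8n2^{-j}\mu$. Hence
\[
R_n^\nu(I_{A_j}\F)\le2\sqrt8\cdot2^{-j/2}\rho(A_j),
\]
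and \eqref{eq:shell} follows from (E1).

If $2^{J-1}<M\le2^J$, then (E1) and \eqref{eq:shell} give $\kappa(M)\le6\sum_{j\le J}2^{j/r}\rho(A_j)$. This sum is finite, and it is $o(2^{J/r})$ because $\rho(A_j)\to0$ as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Suppose that $\lambda_n=o(u_n)$. Fix an integer $k\ge1$, and put $m=\lceil n/k\rceil$ and $s=a_n/\sqrt m$. By \eqref{eq:scale}, $1\le s\le k\lambda_m<u_m$ for large $n$. Thus $mT_\nu(a_n)\le e^{-s^2}$. Since $s^2=\lambda_n^2n/m\ge k\lambda_n^2/2$, we obtain $nT_\nu(a_n)\le ke^{-k\lambda_n^2/2}$. As $k$ is arbitrary, \eqref{eq:tail} follows.

Conversely, assume \eqref{eq:tail}. For large $x$ let $m=m(x)$ be the index with $a_m\le x<a_{m+1}$, so that $x\le2a_m$. For every $L>0$ and all sufficiently large $x$,
\begin{equation}\label{eq:star}
x^2T_\nu(x)\le4\lambda_m^2\,mT_\nu(a_m)\le e^{-L\lambda_m^2}.
\end{equation}
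Fix $K\ge2$ and let $x=s\sqrt n$ with $1\le s\le K\lambda_n$. If $m\ge n$, then $\lambda_m\ge s/K$. If $m<n$, then $\lambda_m=a_m/\sqrt m\ge s/2$. So \eqref{eq:star} with $L=K^2$ gives $nT_\nu(s\sqrt n)\le e^{-s^2}$ for all these $s$, once $n$ is large. Hence $u_n\ge K\lambda_n$ eventually, and $\lambda_n=o(u_n)$.

Finally, suppose that a class containing $1$ satisfies the MDP. Fix an integer $k\ge4$, and put $m=\lfloor n/k^2\rfloor$ and $z=\lfloor a_n/a_m\rfloor-1$. For large $n$, \eqref{eq:scale} gives $k\le a_n/a_m\le2k^2$. Thus $z$ takes finitely many values and $z\ge a_n/(2a_m)$. For $i\le m$ consider the event
\[
w(X_i)>a_n,\qquad\max_{j\le m,\,j\ne i}w(X_j)\le a_n,\qquad\sum_{j\le m,\,j\ne i}w(X_j)\ge m-a_m .
\]
These $m$ events are disjoint, and each implies $Z_m(1)\ge z$. The last two conditions are independent of the first. They hold with probability tending to one, because $mT_\nu(a_n)\to0$ and by Chebyshev's inequality. The MDP and \eqref{eq:CS} now give, for large $n$,
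\[
\tfrac12mT_\nu(a_n)\le\Prob(Z_m(1)\ge z)\le\exp\Big\{-\frac{z^2\lambda_m^2}{4\nu(w^2)}\Big\}\le\exp\Big\{-\frac{k^2\lambda_n^2}{16\nu(w^2)}\Big\}.
\]
Here we used $z^2\lambda_m^2\ge a_n^2/(4m)\ge k^2\lambda_n^2/4$. Since $n\le2k^2m$ and $k$ is arbitrary, \eqref{eq:tail} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Let $V_n(f)=b_n(\nu_n-\nu)(w_nf)$. Since $\nu(w-w_n)\le T_\mu(M_n)$, the assumption on $D_n(\F)$ and \eqref{eq:Mn} give
\begin{equation}\label{eq:Vn}
\|V_n-\bar Z_n\|_\F\le b_nT_\mu(M_n)\to0,\qquad
\E\|V_n\|_\F\le\frac{D_n(\F)}{\lambda_n}+2b_nT_\mu(M_n)\to0 .
\end{equation}
The first bound is deterministic, so the MDP for $\bar Z_n$ is equivalent to the MDP for $V_n$.

First consider finitely many coordinates. For bounded measurable $f$ we have $\sup|w_nf|=o(b_n)$, and $w_nf\to wf$ in $L_2(\nu)$. A Taylor expansion yields
\[
\lambda_n^{-2}\log\E e^{\lambda_n^2V_n(f)}=b_n^2\log\nu\big(e^{(w_nf-\nu(w_nf))/b_n}\big)\to\tfrac12\Var_\nu(wf).
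\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the restriction of $V_n$ to a finite set $\G\subset\F$ satisfies the large deviation bounds with the Legendre transform of this quadratic form as rate function. Solving the least norm problem in \eqref{eq:rate} identifies this transform as $I_\G^w$.

Next we approximate $\F$ by finite sets. For $f,f'\in\F$ and $M>0$,
\[
\nu\big(w^2(f-f')^2\big)\le M^{3-r}P_r\big((f-f')^2\big)+\nu(w^2I\{w>M\}).
\]
By (E2), for every $\sigma>0$ there are therefore a finite set $\G\subset\F$ and a map $\pi\colon\F\to\G$ with $\nu(w^2(f-\pi f)^2)\le\sigma^2$ for all $f$. Define $J\colon L_2^0(\nu)\to\linf$ by $Jg(f)=\nu(gwf)$. Then
\begin{equation}\label{eq:J}
\|Jg-Jg\circ\pi\|_\F\le\sigma\,\nu(g^2)^{1/2}.
\end{equation}
Thus $J$ is a norm limit of operators of finite rank, and is compact. The level sets of $I_\F^w$ are the images under $J$ of closed balls in a Hilbert space, so they are compact.

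Apply (E3) to the functions $w_n(f-\pi f)$, with $U=M_n$ and $x=L\lambda_n^2$. Outside an event of probability at most $e^{-L\lambda_n^2}$,
\[
\|V_n-V_n\circ\pi\|_\F\le c_0\big(2\E\|V_n\|_\F+\sigma\sqrt L+LM_n/b_n\big).
\]
By \eqref{eq:Mn} and \eqref{eq:Vn}, given $\delta,L>0$, every sufficiently small $\sigma$ therefore satisfies
\begin{equation}\label{eq:approx}
\Prob\big(\|V_n-V_n\circ\pi\|_\F>\delta\big)\le e^{-L\lambda_n^2}\qquad\text{for large }n .
\end{equation}

Let $F$ be closed and $0<L<\inf_FI_\F^w$. The compact set $\{I_\F^w\le L\}$ is at distance more than $2\delta$ from $F$, for some $\delta>0$. Take $\sigma\le\delta/\sqrt{2L}$ so small that \eqref{eq:approx} holds. By \eqref{eq:J}, $I_\G^w\ge L$ on the closed set
\[
F'=\{z\in\R^\G\colon\operatorname{dist}(z\circ\pi,F)\le\delta\}.
\]
Moreover, $\Prob^*(V_n\in F)\le\Prob(V_n|_\G\in F')+e^{-L\lambda_n^2}$ for large $n$. This gives the upper bound. For the lower bound, let an open set $O$ contain the closed ball of radius $3\delta$ around $Jg$. Take $L>\nu(g^2)/2$, and take $\sigma$ so small that \eqref{eq:approx} holds and the right side of \eqref{eq:J} is at most $\delta$. Then, for large $n$,
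\[
\Prob_*(V_n\in O)\ge\Prob\big(\|V_n-Jg\|_\G<\delta\big)-e^{-L\lambda_n^2},
\]
and so $\liminf\lambda_n^{-2}\log\Prob_*(V_n\in O)\ge-\nu(g^2)/2$. This proves the MDP for $V_n$ and $\bar Z_n$.

Now assume also that $\lambda_n=o(u_n)$, so that \eqref{eq:tail} and \eqref{eq:star} hold. We have
\[
\|Z_n-\bar Z_n\|_\F\le\Delta_n:=\frac1{a_n}\sum_{i=1}^n(w(X_i)-M_n)^+ .
\]
By exponential equivalence \cite[Theorem 4.2.13]{DZ}, whose proof applies to outer and inner probabilities as well, it suffices to show that $\lambda_n^{-2}\log\Prob(\Delta_n>\delta)\to-\infty$ for every $\delta>0$. Let $\psi_n=(w-M_n)^+I\{w\le a_n\}$ and $\zeta>0$. Chernoff's bound with parameter $\zeta/b_n$ gives
\begin{equation}\label{eq:chernoff}
\Prob(\Delta_n>\delta)\le nT_\nu(a_n)+\exp\big\{-\lambda_n^2(\zeta\delta-K_n)\big\},\qquad K_n=b_n^2\,\nu\big(e^{\zeta\psi_n/b_n}-1\big).
\end{equation}
Integrating the tail of $\psi_n$ and splitting the integral at $b_n$, we find
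\[
K_n\le\zeta b_n\int_{M_n}^{a_n}e^{\zeta x/b_n}T_\nu(x)\,dx\le\zeta e^\zeta b_nT_\mu(M_n)+\zeta\int_1^{\lambda_n^2}e^{\zeta y}\,b_n^2T_\nu(b_ny)\,dy .
\]
The first term tends to zero. In the second, $x=b_ny$ lies in $[b_n,a_n]$. Thus $m=m(x)\le n$ and $\lambda_m^2=a_m/b_m\ge x/(2b_n)=y/2$. By \eqref{eq:star}, for any fixed $L$ and large $n$, the integrand is at most $e^{(\zeta-L/2)y}$. Letting $L\to\infty$ shows that $K_n\to0$. Since $\zeta$ is arbitrary, \eqref{eq:chernoff} and \eqref{eq:tail} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sandwich}]
Put $\beta_n=\sqrt n/e_n$ and $\rho_n=\inf_{m\ge n}(u_m/e_m)^{1/2}$. Both sequences are positive and nondecreasing. Both tend to infinity, the first because $u_n\le\sqrt n$. Let
\[
\omega_n=\min_{m\le n}\rho_m(\beta_n/\beta_m)^{1/2},\qquad\lambda_n=\omega_ne_n .
\]
Since $\omega_n\le\rho_n$, we have $\omega_{n+1}=\min\{\omega_n(\beta_{n+1}/\beta_n)^{1/2},\rho_{n+1}\}\ge\omega_n$. Fix $m_0$. The terms in the minimum with $m\ge m_0$ are at least $\rho_{m_0}$, and the finitely many others tend to infinity with $n$. Hence $\omega_n\to\infty$. Next,
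\[
\sqrt n/\lambda_n=\beta_n^{1/2}\max_{m\le n}\beta_m^{1/2}/\rho_m
\]
is nondecreasing and tends to infinity. Thus $\lambda$ is a scale with $e_n=o(\lambda_n)$. Finally, $\lambda_n\le(u_ne_n)^{1/2}=o(u_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:h}]
Put $q=2/r$ and $\phi(t)=\exp(t^q)$. Every $y\ge1$ is the $k$th iterate of $\phi$ at a unique point of $[1,e)$, and $k\to\infty$ as $y\to\infty$. Existence follows from the classical construction by Abel's equation. Take a $C^1$ bijection $\psi\colon[1,e]\to[0,1]$ with $\psi'>0$ and $\psi'(e)\phi'(1)=\psi'(1)$. Extend it by $\psi\circ\phi=\psi+1$, and put $h=\psi^{-1}(\psi+\frac12)$.

Now let $h$ be any solution. If $h(t)\le t$, then $\phi(t)=h(h(t))\le t$, which is false. So $h(t)>t$, and the chain rule shows that $h'>0$. Since $h$ commutes with $\phi$,
\begin{equation}\label{eq:commute}
\log h(\phi(s))=h(s)^q .
\end{equation}
Hence
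\[
\log\frac{h(\phi(s))}{\phi(s)}=h(s)^q-s^q\ge\frac{h(s)}s-1\ge\log\frac{h(s)}s .
\]
By induction, $h(y)/y\ge\gamma:=\min_{1\le s\le e}h(s)/s>1$ for all $y\ge1$.

Let $\chi(y)=yh'(y)/h(y)$. Differentiating \eqref{eq:commute} gives
\[
\chi(\phi(s))=(h(s)/s)^q\chi(s)\ge\gamma\chi(s).
\]
Therefore $\chi(y)\to\infty$, and $h$ grows faster than any power. It follows that
\[
\frac{\chi(\phi(s))}{\log\phi(s)}=\Big(\frac{h(s)}{s^2}\Big)^q\chi(s)\to\infty .
\]
Now \eqref{eq:rapid} follows from $\log h(cy)-\log h(y)=\int_y^{cy}\chi(x)x^{-1}\,dx$. The last statement follows from the growth of $h$ and the two identities $\log h(y)=h((\log y)^{1/q})^q$ and $\log h(y)=h^{-1}(y)^q$.
\end{proof}

\end{document}
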